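# A Sharp Hölder Threshold for the Existence and Uniqueness of the Implicit Extragradient Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit extragradient net of Yao and Liou solves a hierarchical variational inequality governed by an inverse strongly monotone mapping $A$. We ask whether its defining equations still determine a net when $A$ is only monotone and $L$-Lipschitz. Assume that the variational inequality is solvable and that the step size satisfies $\lambda L<2$. If $A'$ is Hölder continuous with exponent $\gamma>1/2$, then the equations have exactly one solution for each small value of the parameter, and this solution converges in norm to the hierarchical solution. If $\gamma\le 1/2$, they can have infinitely many solutions in $\mathbb R^2$ along a sequence of parameters tending to zero, and in $\ell^2$ they can have no solution for any small parameter. At $\gamma=1/2$ we find the exact critical Hölder constant, leaving only the case of equality undecided.

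## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. We write $\mathrm{VI}(C,A)$ for the set of points $u\in C$ satisfying

$$\langle Au,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$

Given a $\rho$-contraction $f:C\to H$, the hierarchical problem $\mathrm{HVI}(C,A,f)$ asks for a point

$$z\in \mathrm{VI}(C,A)\quad\text{with}\quad\langle z-f(z),x-z\rangle\ge0,\quad\forall x\in \mathrm{VI}(C,A).\tag{1.2}$$

Inspired by Korpelevich's method [2], Yao and Liou [1] approximated $z$ by the solutions of

$$y_t=P_C[tf(x_t)+(1-t)(x_t-\lambda Ax_t)],\qquad x_t=P_C[y_t-\lambda Ay_t].\tag{1.3}$$

They assumed that $A$ is $\alpha$-inverse strongly monotone and that $0<\lambda<2\alpha$. Banach's principle then gives a unique solution for each $t\in(0,1)$, and they proved that $x_t\to z$ as $t\to0^+$. An explicit counterpart appears in [3].

Korpelevich's method, however, needs only monotonicity and Lipschitz continuity. So do Browder's regularization [4] and many explicit methods for hierarchical problems [5–7]. This suggests a question: *for which monotone mappings does (1.3) define a net at all?* Unlike Browder's regularized problem, (1.3) evaluates $A$ at two different points, and it need not be a monotone problem. We have not found the question treated in the literature.

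In this paper, we show that the answer depends on the regularity of the skew part of $A'$. Let $\kappa$ be the local $\frac12$-Hölder constant of this skew part at $z$. For a monotone, $L$-Lipschitz, continuously differentiable $A$ with $\lambda L<2$, the system is uniquely solvable for small $t$ if $\kappa$ is finite and

$$\lambda^2\kappa^2\,\|z-f(z)\|<2(1-\rho)(2-\lambda L)^2.\tag{1.4}$$

A nonsmooth inverse strongly monotone summand is also allowed, so the convergence theorem of [1] is a special case. For all positive values of $\lambda$, $L$, $\|z-f(z)\|$ with $\lambda L<2$, and all $\rho\in[0,1)$, the bound on $\kappa$ cannot be increased. Beyond it, uniqueness can fail for an unconstrained convex–concave problem in the plane, and existence can fail for a constrained problem in $\ell^2$.

The exponent $1/2$ arises as follows. The points $x_t$ and $y_t$ are $O(t)$ apart, so a $\gamma$-Hölder derivative changes by $O(t^\gamma)$ between them. The resulting loss of monotonicity is quadratic in this change, while the contraction supplies a gain of order $t$.

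The closest earlier ideas concern explicit iterations. Golowich et al. [8] assumed a Lipschitz Jacobian in order to control the difference of the Jacobians at the two points of an extragradient step; that difference also enters their estimate quadratically. Gorbunov et al. [9] showed that the extragradient operator of a nonlinear monotone mapping need not be cocoercive. Pethick et al. [10] proved convergence of an averaged double forward step without constraints. These works do not concern the solvability of (1.3). We also use two standard devices: treating a two-step cycle in a product space (compare [11]), and Kakutani's use of the shift to remove fixed points [12].

## 2. Preliminaries

We call $A$ *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Such a mapping is $1/\alpha$-Lipschitz. A *$\rho$-contraction* is a $\rho$-Lipschitz mapping with $0\le\rho<1$. The metric projection is characterized by

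$$u=P_Cw\iff u\in C\ \text{ and }\ \langle u-w,v-u\rangle\ge0,\quad\forall v\in C.\tag{2.1}$$

For a differentiable mapping $B$, put $\operatorname{rot}B=\frac12(B'-B'^*)$. For a mapping $G$ on a set $D$, put

$$[G]_{\gamma,D}=\sup_{x\ne y\in D}\frac{\|G(x)-G(y)\|}{\|x-y\|^\gamma}.$$

We omit $D$ when it is the whole space.

**Lemma 2.1** (see [13]). *Let $D\subset H$ be nonempty, closed and convex, and let $F:D\to H$ be Lipschitz.*

(i) *If $F$ is strongly monotone, then $\mathrm{VI}(D,F)$ is a singleton.*

(ii) *If $\dim H<\infty$ and $D$ is bounded, then $\mathrm{VI}(D,F)\neq\emptyset$.*

(iii) *If $F$ is monotone, then $\mathrm{VI}(D,F)=\{u\in D:\langle Fv,v-u\rangle\ge0,\ \forall v\in D\}$. In particular, this set is closed and convex.*

Thus, if $A$ is monotone and Lipschitz and $\mathrm{VI}(C,A)\ne\emptyset$, then (1.2) has a unique solution $z$. The next lemma is classical [4]; we include the short proof.

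**Lemma 2.2.** *Under these assumptions, let $\lambda>0$, and for $s>0$ let $p_s$ be the point of $\mathrm{VI}(C,2\lambda A+s(I-f))$. Then $p_s\to z$ as $s\to0^+$.*

*Proof.* Since $\langle Ap_s,p_s-z\rangle\ge0$, we have $\langle p_s-f(p_s),p_s-z\rangle\le0$. Hence

$$(1-\rho)\|p_s-z\|^2\le\langle z-f(z),z-p_s\rangle,$$

and $\{p_s\}$ is bounded. For $v\in C$, monotonicity gives

$$2\lambda\langle Av,v-p_s\rangle\ge-s\langle p_s-f(p_s),v-p_s\rangle\to0.$$

By Lemma 2.1(iii), every weak cluster point lies in $\mathrm{VI}(C,A)$. By (1.2), the upper limit of $\langle z-f(z),z-p_s\rangle$ is therefore at most zero. □

The last two lemmas are needed for the counterexamples.

**Lemma 2.3.** (i) *If $\|G\|\le m_1$ and $G$ is $m_2$-Lipschitz, then $[G]_{1/2}\le\sqrt{2m_1m_2}$.*

(ii) *Let $\tau_n$ decrease geometrically. If $\|G_n\|\le m\sqrt{\tau_n}$ and $G_n$ is $m/\sqrt{\tau_n}$-Lipschitz, then $[\sum_nG_n]_{1/2}$ is bounded by a constant depending only on $m$ and the common ratio.*

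*Proof.* Put $r=\|x-y\|$. For (i), multiply the bounds $2m_1$ and $m_2r$. For (ii), use the first hypothesis when $\tau_n\le r$ and the second when $\tau_n>r$, and sum the two geometric series. □

**Lemma 2.4.** *Fix $b\in(-1,1)$, $c>0$ and $\rho\in[0,1)$, and put*

$$Q=\begin{pmatrix}b&0\\0&1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\mu=\frac{c^2}{1+b}-\frac{1-\rho}2.$$

*Let $\tau\to0^+$, with $0<t\le2\tau$ and $m$ bounded. Suppose that*

$$T_\pm=Q\mp c\sqrt\tau J-m\tau I+E_\pm,$$

*where the upper left entry of $E_\pm$ is $O(\tau)$ and the other entries are $O(\tau^{3/2})$. Then $M=I-T_-(t\rho I+(1-t)T_+)$ satisfies $M_{11}=1-b^2+O(\tau)$, $M_{21}=O(\sqrt\tau)$, and*

$$\frac{\det M}{M_{11}}=(1-\rho)(t-\tau)+2(m-\mu)\tau+O(\tau^{3/2}).\tag{2.2}$$

*Proof.* Multiplication gives the stated value of $M_{11}$ and, with errors $O(\tau^{3/2})$,

$$M_{12}=M_{21}=-(1-b)c\sqrt\tau,\qquad M_{22}=(1-\rho)t+2m\tau-c^2\tau.$$

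Therefore

$$M_{22}-\frac{M_{12}M_{21}}{M_{11}}=(1-\rho)t+2m\tau-\frac{2c^2\tau}{1+b}+O(\tau^{3/2}),$$

which is (2.2). □

## 3. Main Results

In this section, we first prove that the net exists, is unique and converges under (1.4). We then show that this condition is sharp.

**Algorithm 1.** Let $A:C\to H$ be Lipschitz, with $\mathrm{VI}(C,A)\ne\emptyset$ and

$$0\le\langle Ax-Ay,x-y\rangle\le L\|x-y\|^2,\quad\forall x,y\in C.\tag{3.1}$$

Let $f:C\to H$ be a $\rho$-contraction, and let $\lambda>0$ satisfy $\theta:=2-\lambda L>0$. For $t\in(0,1)$, find $(x_t,y_t)\in C\times C$ solving (1.3).

We say that the net is *well defined* if (1.3) has exactly one solution for every sufficiently small $t>0$. We write $\delta=\|z-f(z)\|$ and $C_\varepsilon=\{x\in C:\|x-z\|\le\varepsilon\}$. The constant $L$ in (3.1) may be smaller than the Lipschitz constant of $A$.

**Remark 3.1.** Banach's principle is no longer available. For $A=J$ on $\mathbb R^2$ and $f=0$, the composition of the two steps multiplies distances by $(1-t)(1+\lambda^2)$, which exceeds $1$ for small $t$. Instead, put $s=t/(1-t)$ and

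$$F_s(x,y)=\big(x-y+\lambda Ay,\ \ y-x+\lambda Ax+s(y-f(x))\big).\tag{3.2}$$

By (2.1), the solutions of (1.3) are exactly the points of $\mathrm{VI}(C\times C,F_s)$.

**Theorem 3.2.** *In the setting of Algorithm 1, the following statements hold.*

(i) *Uniformly over all solutions of (1.3), as $t\to0^+$,*

$$\|x_t-p_s\|=O(\sqrt t),\qquad\|x_t-y_t\|\le(\delta+o(1))\,t/\theta.$$

*In particular, they converge in norm to $z$. If $\dim H<\infty$, then solutions exist for all small $t$.*

(ii) *Suppose that $A=A_0+B$ and $L=1/\alpha+\beta$. Here $A_0$ is $\alpha$-inverse strongly monotone (with $1/\alpha=0$ allowed if $A_0=0$), and $B$ is continuously differentiable on an open set containing $C$ and satisfies (3.1) with constant $\beta$. Put*

$$\kappa=\lim_{\varepsilon\to0^+}[\operatorname{rot}B]_{1/2,C_\varepsilon}.$$

*If $\kappa<\infty$ and*

$$\lambda^2\kappa^2\delta<2(1-\rho)\theta^2,\tag{3.3}$$

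*then the net is well defined and converges in norm to $z$. For $f=0$, the limit is the minimum-norm point of $\mathrm{VI}(C,A)$.*

*Proof.* Fix $\varepsilon>0$ and $R>\delta/\theta$, and consider the closed convex set

$$D_s=\{(x,y)\in C_\varepsilon\times C_\varepsilon:\|x-y\|\le Rs\}.$$

By Lemma 2.2, it contains $(p_s,p_s)$ for small $s$.

**Step 1. A priori estimates.** Let $(x,y)\in \mathrm{VI}(D,F_s)$, where $D$ is either $C\times C$ or $D_s$. Write

$$p=p_s,\quad g=p-f(p),\quad d=y-x,\quad e=\|x-p\|,\quad G=\|g\|+2e.$$

Testing with $(y,x)\in D$ gives

$$2\|d\|^2\le\lambda\langle Ay-Ax,d\rangle-s\langle d+x-f(x),d\rangle.$$

Since $\|x-f(x)\|\le G$, it follows from (3.1) that

$$\|d\|\le sG/\theta.\tag{3.4}$$

Testing with $(p,p)\in D$ gives

$$\begin{aligned}s\langle y-f(x),y-p\rangle&\le-\|d\|^2+\lambda\langle Ay-Ax,d\rangle+\lambda\langle Ax,p-x\rangle+\lambda\langle Ay,p-y\rangle\\&\le\|d\|^2+2\lambda\langle Ap,p-x-d/2\rangle\\&\le\|d\|^2+s\langle g,x-p+d/2\rangle.\end{aligned}\tag{3.5}$$

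The second line uses (3.1) and $\lambda L<2$. The third uses the variational inequality for $p$, tested at $(x+y)/2$.

Put $w=x-p-(f(x)-f(p))$. Then $y-f(x)=g+w+d$, $\|w\|\le2e$, and $\langle w,x-p\rangle\ge(1-\rho)e^2$. Expanding (3.5) and using (3.4) and $\theta\le2$, we obtain

$$(1-\rho)e^2\le\Big(3e+\frac{\|g\|}2\Big)\|d\|+\frac{\|d\|^2}s\le\frac{3sG^2}{2\theta}+\frac{sG^2}{\theta^2}\le\frac{4s}{\theta^2}(\|g\|+2e)^2.$$

For $\sqrt s\le\theta\sqrt{1-\rho}/8$, this implies

$$e\le\frac{4\sqrt s\,\|g\|}{\theta\sqrt{1-\rho}}.\tag{3.6}$$

Since $p_s\to z$ and $\|g\|\to\delta$, (3.4) and (3.6) prove the estimates in (i).

**Step 2. Localization.** For small $s$, Step 1 shows that every point of $\mathrm{VI}(C\times C,F_s)$ or $\mathrm{VI}(D_s,F_s)$ satisfies

$$\|x-z\|<\varepsilon,\qquad\|y-z\|<\varepsilon,\qquad\|x-y\|<Rs.$$

A point of the first set therefore belongs to the second. Conversely, starting from a point of the second set, a sufficiently short segment toward any point of $C\times C$ remains in $D_s$. Hence

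$$\mathrm{VI}(C\times C,F_s)=\mathrm{VI}(D_s,F_s).\tag{3.7}$$

Lemma 2.1(ii) now completes the proof of (i).

**Step 3. Strong monotonicity on $D_s$.** Assume the hypotheses of (ii). Choose $k>\kappa$ and $R>\delta/\theta$ with $\lambda^2k^2R<2\theta(1-\rho)$. Then choose $\varepsilon$ with $[\operatorname{rot}B]_{1/2,C_\varepsilon}\le k$.

For $(x,y),(x',y')\in D_s$, put $u=x'-x$, $v=y'-y$ and $h=v-u$. The quantity $\Delta=\langle F_s(x',y')-F_s(x,y),(u,v)\rangle$ equals

$$\|h\|^2+\lambda\big(\langle Ay'-Ay,u\rangle+\langle Ax'-Ax,v\rangle\big)+s\big(\|v\|^2-\langle f(x')-f(x),v\rangle\big).\tag{3.8}$$

We estimate the contributions of $A_0$ and $B$ separately. With $a_1=A_0x'-A_0x$ and $a_2=A_0y'-A_0y$,

$$\begin{aligned}\langle a_2,u\rangle+\langle a_1,v\rangle&=\langle a_1,u\rangle+\langle a_2,v\rangle+\langle a_1-a_2,h\rangle\\&\ge\frac\alpha2\|a_1-a_2\|^2-\|a_1-a_2\|\|h\|\ge-\frac{\|h\|^2}{2\alpha}.\end{aligned}\tag{3.9}$$

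Put $(x^r,y^r)=(x+ru,y+rv)\in D_s$ for $0\le r\le1$. The contribution of $B$ is

$$\int_0^1\big(\langle B'(y^r)v,u\rangle+\langle B'(x^r)u,v\rangle\big)\,dr.$$

Let $\Sigma$ be the symmetric part of $B'(x_0)$, where $x_0\in C$. Apply (3.1) for $B$ to $x_0+r(x_1-x_0)$ and $x_0+r(x_2-x_0)$, with $x_1,x_2\in C$, and let $r\to0^+$. This gives $0\le\langle\Sigma w,w\rangle\le\beta\|w\|^2$ for every $w$ in the subspace $\mathbb R_+(C-C)$. Consequently,

$$\langle\Sigma u,v\rangle=\tfrac14\langle\Sigma(u+v),u+v\rangle-\tfrac14\langle\Sigma h,h\rangle\ge-\tfrac\beta4\|h\|^2.\tag{3.10}$$

The skew parts contribute $\langle Zu,v\rangle=-\langle Zh,v\rangle$, where

$$Z=\operatorname{rot}B(x^r)-\operatorname{rot}B(y^r),\qquad\|Z\|\le k\sqrt{Rs}.$$

Inserting these estimates in (3.8) and using $\|u\|\le\|v\|+\|h\|$, we find

$$\Delta\ge\frac\theta2\|h\|^2-\big(\lambda k\sqrt{Rs}+\rho s\big)\|h\|\|v\|+(1-\rho)s\|v\|^2.\tag{3.11}$$

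This quadratic form is positive definite when $(\lambda k\sqrt R+\rho\sqrt s)^2<2\theta(1-\rho)$, which holds for small $s$. Thus $F_s$ is strongly monotone on $D_s$. By Lemma 2.1(i) and (3.7), the net is well defined, and it converges by (i). Finally, for $f=0$, (1.2) says that $z=P_{\mathrm{VI}(C,A)}0$. □

We next show that the bound (3.3) cannot be increased.

**Theorem 3.3.** *Let $\lambda,L,\delta,K>0$ and $\rho\in[0,1)$ satisfy $\lambda L<2$ and*

$$\lambda^2K^2\delta>2(1-\rho)(2-\lambda L)^2.\tag{3.12}$$

*In each case below, there are a monotone $L$-Lipschitz mapping $A:H\to H$ with $[A']_{1/2}<\infty$ and a contraction $f(x)=\rho x+f(0)$ such that $z=0$, $\|f(0)\|=\delta$, and the stated conclusion holds.*

(a) *For $C=H=\mathbb R^2$, the mapping $A$ is the saddle operator of a convex–concave function and $[\operatorname{rot}A]_{1/2}\le K$. The system (1.3) has infinitely many solutions for each $t$ in a sequence tending to zero.*

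(b) *For $H=\ell^2$, there is a closed convex set $C_*$ with $[A']_{1/2,C_*}\le K$. For every sufficiently small $t>0$, the system (1.3) has no solution, either for $C=C_*$ or for $C=H$.*

*Proof.* By rescaling $A$, $L$ and $K$, we may assume that $\lambda=1$. Choose $a\in(0,L)$, $0<k_0<k<K$ and $\delta_1\in(0,\delta]$ such that

$$k_0^2\delta_1>2(1-\rho)(2-a)^2.$$

We take $\delta_1<\delta$ in (a) and $\delta_1=\delta$ in (b). Put

$$b=1-a,\qquad\eta_0=\frac{\delta_1}{1-b^2},\qquad\xi_0=b\eta_0,\qquad c=\frac{k_0}2\sqrt{\eta_0-\xi_0}.$$

Since $\eta_0-\xi_0=\delta_1/(1+b)$, the number $\mu$ of Lemma 2.4 satisfies

$$2\mu=\frac{k_0^2\delta_1}{2(2-a)^2}-(1-\rho)>0.$$

Moreover, $2c/(\eta_0-\xi_0)=k_0^2/(2c)$. We can therefore choose $\phi\in C_c^\infty(\mathbb R)$ with

$$\phi=c\ \text{ near }\xi_0,\qquad\phi=-c\ \text{ near }\eta_0,\qquad|\phi|\le c,\qquad|\phi'|\le\frac{k^2}{2c}.\tag{3.13}$$

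Lemma 2.3(i) gives $[\phi]_{1/2}\le k$. Below, implied constants depend only on the fixed numbers and auxiliary functions. They do not depend on the scales $\tau_n$ or on where the sequence of scales starts.

**Proof of (a).** Put $\delta_2=(\delta^2-\delta_1^2)^{1/2}$ and $f(x)=\rho x+(\delta_1,\delta_2)$. The function $\Phi(r)=\int_0^r\phi$ is bounded. By dilating a fixed cutoff of the identity, choose $\sigma\in C_c^\infty(\mathbb R)$ such that

$$\sigma(U)=U\ \text{ for }|U|\le\delta_2,\qquad|\sigma'|\le1,\qquad\|\phi'\|_\infty+c\|\sigma''\|_\infty\le\frac{K^2}{2c}.\tag{3.14}$$

For $n\ge n_0$, where $n_0$ will be large, put $w_n=2^{-n}$, $\tau_n=4^{-n}$ and $U_n=(w-w_n)/\tau_n$. With a function $\psi$ to be chosen, define

$$\mathcal L(\xi,w)=\frac a2\xi^2-\int_0^w\psi+\sum_{n\ge n_0}\tau_n^{5/2}\Phi(\xi/\tau_n)\sigma(U_n),\qquad A=(\partial_\xi\mathcal L,-\partial_w\mathcal L).$$

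The $n$th summand is supported in the strip $|w-w_n|\le w_n/16$. These strips are disjoint.

**Step 1. A singular affine system.** Write $\tau=\tau_n$. We shall arrange that

$$\psi(w)=\psi_n+\mu\tau(w-w_n)\quad\text{for }|U_n|\le\delta_2,\tag{3.15}$$

for suitable numbers $\psi_n$. Where $|U_n|<\delta_2$ and $\xi/\tau$ is near $\xi_0$, the mapping $A$ then equals the affine mapping

$$A^+(\xi,w)=\Big(a\xi+c\sqrt\tau(w-w_n),\ \ \psi_n+\mu\tau(w-w_n)-\tau^{3/2}\Phi(\xi_0)-c\sqrt\tau(\xi-\tau\xi_0)\Big).$$

Where $|U_n|<\delta_2$ and $\xi/\tau$ is near $\eta_0$, it equals the mapping $A^-$ obtained by replacing $(c,\xi_0)$ with $(-c,\eta_0)$.

The matrices $T_\pm=I-(A^\pm)'$ satisfy Lemma 2.4 with $m=\mu$. By (2.2) and the intermediate value theorem, for large $n$ there is $t_n=\tau_n(1+O(\sqrt{\tau_n}))$ at which $M$ is singular.

At $t=t_n$, seek a solution of

$$y=tf(x)+(1-t)(x-A^+x),\qquad x=y-A^-y$$

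in the form $x=(\tau r,w_n)$, $y=(\tau r',w_n+\tau U)$, $\psi_n=\tau V$. After division by $\tau$, these are four linear equations for $(r,r',U,V)$. As $n\to\infty$, their coefficients and constant terms converge to those of

$$r'=\delta_1+br,\qquad U=\delta_2-V,\qquad r=br',\qquad 0=U-V.$$

This system is nonsingular, with solution $(\xi_0,\eta_0,\delta_2/2,\delta_2/2)$. For large $n$, we thus obtain numbers $\psi_n=(\delta_2/2+o(1))\tau_n$ and points $x,y$ interior to the respective affine regions.

Once (3.15) holds, the composition of the two steps in (1.3) is affine near its fixed point $x$, with derivative $I-M$. Since $M$ is singular, it has a segment of fixed points.

**Step 2. The choice of $\psi$.** Take nonnegative $g_1,g_2\in C_c^\infty(\mathbb R)$ such that $g_1=1$ on $[-\delta_2,\delta_2]$, $\operatorname{supp}g_2\subset[5/8,7/8]$, and $\int g_2=1$. Define $\psi$ by $\psi(0)=0$ and

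$$\psi'(w)=\sum_{n\ge n_0}\Big(\mu\tau_ng_1(U_n)+\sqrt{\tau_n}\,\|\Phi\|_\infty|\sigma''(U_n)|+d_ng_2(w/w_n)\Big).$$

The first two kinds of terms contribute $O(\tau_n^{3/2})$ to the integral over $[w_{n+1},w_n]$, and the third contributes $d_nw_n$. Since $\psi_n-\psi_{n+1}=(3\delta_2/8+o(1))\tau_n$, we can choose

$$d_n=(3\delta_2/8+o(1))\sqrt{\tau_n}>0$$

so that this integral equals $\psi_n-\psi_{n+1}$. Then $\psi(w_n)=\psi_n$, and (3.15) holds.

**Step 3. The properties of $A$.** With $\phi,\phi',\Phi$ evaluated at $\xi/\tau_n$ and $\sigma,\sigma',\sigma''$ at $U_n$, we have

$$A'=\begin{pmatrix}a+\sum\sqrt{\tau_n}\,\phi'\sigma&\sum\sqrt{\tau_n}\,\phi\sigma'\\-\sum\sqrt{\tau_n}\,\phi\sigma'&\psi'-\sum\sqrt{\tau_n}\,\Phi\sigma''\end{pmatrix}.$$

For large $n_0$, the first diagonal entry is at least $a/2$, the second is nonnegative, and $\|A'\|\le a+O(2^{-n_0})\le L$. Thus $\mathcal L$ is convex–concave, and $A$ is monotone and $L$-Lipschitz. Lemma 2.3(ii) gives $[A']_{1/2}=O(1)$.

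Next, $\operatorname{rot}A=(\sum\sqrt{\tau_n}\phi\sigma')J$. By (3.14) and Lemma 2.3(i), each summand has $\frac12$-Hölder constant at most $K$. It remains to compare points in different strips, with indices $n<n'$. They are at least $w_n/4$ apart, and the values differ by at most $2cw_n$. The Hölder quotient is at most $4c\sqrt{w_n}\le K$ for large $n_0$. Hence $[\operatorname{rot}A]_{1/2}\le K$.

Finally, $A0=0$. If $A$ vanishes at $x=(\xi,w)$, then $\int_0^1\langle A'(rx)x,x\rangle\,dr=0$. This forces $\xi=0$. It also forces $w\le0$, because the second diagonal entry is positive wherever some $g_2(w/w_n)$ is. Therefore $\langle-f(0),x\rangle\ge0$ on $\mathrm{VI}(\mathbb R^2,A)$, and $z=0$. This proves (a).

**Proof of (b).** Let $E=\ell^2(\mathbb N_0;\mathbb R^2)$, with $Q$ and $J$ acting termwise. Let $S$ be the right shift on $E$. Put $e_2=(0,1)^{\mathsf T}$ and $\mathbf e=(e_2,0,0,\dots)\in E$. For $(r,U)\in\mathbb R\times E$, define

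$$\chi(U)=\frac1{1+\|U\|^2},\qquad N(r,U)=\chi(U)\phi(r)JU+2c(1-\chi(U))U,$$

$$\Gamma(r,U)=\frac{r^2}{1+r^2}\max\{1-\|U\|^2,0\}^3.$$

Both $N$ and $\Gamma$ have bounded first and second derivatives. For $\tau>0$, put

$$A_\tau(\xi,X)=(I-Q)X+\mu\tau\Big(X-\frac{SX}2\Big)+\tau^{3/2}N\Big(\frac\xi\tau,\frac X\tau\Big)-\tau^4\,\Gamma\Big(\frac\xi\tau,\frac X{\tau^{3/2}}\Big)\mathbf e.\tag{3.16}$$

Fix $q\in(0,1)$ so close to $1$ that $1-q\le\mu/4$, that $\phi=c$ near $\{r\xi_0:q\le r\le1\}$, and that $\phi=-c$ near $\{r\eta_0:q\le r\le1\}$. Let $\tau_n=\tau_1q^{n-1}$, where $\tau_1$ will be small. On $H=\mathbb R\oplus E\oplus E\oplus\cdots\cong\ell^2$, write $x=(\xi,X_1,X_2,\dots)$ and set

$$Ax=\big(a\xi,A_{\tau_1}(\xi,X_1),A_{\tau_2}(\xi,X_2),\dots\big),\qquad f(x)=\rho x+(\delta,0,0,\dots),$$

$$C_*=\{x:\|X_n\|\le4\tau_n^{3/2}\text{ for all }n\}.$$

**Step 1. Smoothness.** The last three terms of (3.16) vanish at the origin, and their derivatives are uniformly $O(\sqrt\tau)$. Thus $A$ is well defined and continuously differentiable, $A0=0$, and $\|A'\|\le a+O(\sqrt{\tau_1})\le L$. Lemma 2.3(ii) gives $[A']_{1/2}=O(1)$.

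For the sharper bound on $C_*$, write

$$N'(r,U)(h_0,h)=\phi(r)Jh+\mathcal E(r,U)(h_0,h).$$

Here $\mathcal E$ is Lipschitz and $\mathcal E(r,0)=0$. The terms $\sqrt{\tau_n}\phi(\xi/\tau_n)J$ form a block diagonal operator whose $\frac12$-Hölder constant is at most $k$.

On $C_*$ we have $\|X_n/\tau_n\|\le4\sqrt{\tau_n}$. The remaining nonconstant part of $A_{\tau_n}'$ therefore has norm $O(\tau_n)$ and Lipschitz constant $O(\tau_n^{-1/2})$. By Lemma 2.3(i), its Hölder constant is $O(\tau_n^{1/4})$. Summing over $n$ gives

$$[A']_{1/2,C_*}\le k+O(\tau_1^{1/4})\le K.$$

**Step 2. Monotonicity.** Differentiation gives

$$\langle\partial_UN\,h,h\rangle=2c(1-\chi)\|h\|^2+4c\chi^2\langle U,h\rangle^2-2\chi^2\phi\,\langle U,h\rangle\langle JU,h\rangle.$$

The vectors $U$ and $JU$ are orthogonal and have equal norms, so $2|\langle U,h\rangle\langle JU,h\rangle|\le\|U\|^2\|h\|^2$. Also $\chi^2\|U\|^2\le1-\chi$, and hence $\|\partial_rN\|\le\|\phi'\|_\infty\sqrt{1-\chi}$. It follows that

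$$\langle N'(r,U)(h_0,h),h\rangle\ge c(1-\chi)\|h\|^2-\|\phi'\|_\infty\sqrt{1-\chi}\,|h_0|\|h\|\ge-\frac{\|\phi'\|_\infty^2}{4c}h_0^2.$$

The last term of (3.16) has derivative $O(\tau^{5/2})$. Thus, for $h=(h_0,h_1,h_2,\dots)\neq0$ and small $\tau_1$,

$$\langle A'(x)h,h\rangle\ge\big(a-O(\sqrt{\tau_1})\big)h_0^2+\sum_{n\ge1}\Big(\frac{\mu\tau_n}2-O(\tau_n^{5/2})\Big)\|h_n\|^2>0.$$

So $A$ is strictly monotone, and $\mathrm{VI}(C,A)=\{0\}$ for both choices of $C$.

**Step 3. Nonexistence.** Suppose that $(x,y)$ solves (1.3) for some $t\le\tau_1$. Choose $n$ with $q\tau_n<t\le\tau_n$, and write $\tau=\tau_n$. The scalar coordinates $\xi,\eta$ of $x,y$ satisfy

$$\eta=t\delta+(t\rho+(1-t)b)\xi,\qquad\xi=b\eta.$$

Hence $\xi=t(\xi_0+O(t))$ and $\eta=t(\eta_0+O(t))>0$. For small $\tau_1$, the choice of $q$ gives $\phi(\xi/\tau)=c$ and $\phi(\eta/\tau)=-c$.

Let $X,Y\in E$ be the $n$th blocks of $x,y$, and consider the numbers

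$$\chi_+=\chi(X/\tau),\quad\chi_-=\chi(Y/\tau),\quad\nu_+=\tau^4\Gamma(\xi/\tau,X/\tau^{3/2}),\quad\nu_-=\tau^4\Gamma(\eta/\tau,Y/\tau^{3/2}).$$

The two projections in (1.3) multiply the $n$th block by scalars $\pi_+,\pi_-\in(0,1]$, both equal to $1$ if $C=H$.

For $|\zeta|<1$, let $\hat X(\zeta),\hat Y(\zeta)\in\mathbb R^2$ be the power series whose coefficients are the terms of $X,Y$. The shift becomes multiplication by $\zeta$, so

$$\begin{aligned}\hat Y&=\pi_+\big[(t\rho I+(1-t)T_+)\hat X+(1-t)\nu_+e_2\big],\\\hat X&=\pi_-\big[T_-\hat Y+\nu_-e_2\big],\end{aligned}\tag{3.17}$$

where

$$T_\pm(\zeta)=Q\mp c\sqrt\tau\,\chi_\pm J-\mu\tau(1-\zeta/2)I-2c\sqrt\tau(1-\chi_\pm)I.$$

*Case 1: $\nu_+=\nu_-=0$.* Then $\hat X(\zeta)$ lies in the kernel of

$$I-\pi_+\pi_-T_-(t\rho I+(1-t)T_+).$$

This matrix is quadratic in $\zeta$, and its leading coefficient is a nonzero multiple of $I$. Its determinant therefore has finitely many zeros. Hence $X=0$, and then $Y=0$. But this gives $\nu_-=\tau^4\Gamma(\eta/\tau,0)>0$, a contradiction.

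*Case 2: $\nu_++\nu_->0$.* At least one of $\|X\|,\|Y\|$ is less than $\tau^{3/2}$. For small $\tau_1$, (1.3) and (3.16) give

$$\|Y\|\le2\|X\|+\tau^4,\qquad\|X\|\le2\|Y\|+\tau^4.$$

Both norms are therefore less than $3\tau^{3/2}$. It follows that $\pi_\pm=1$ and $1-\chi_\pm\le9\tau$. Lemma 2.4 now applies with $m=\mu(1-\zeta/2)$ and gives

$$\frac{\det M(\zeta)}{M_{11}(\zeta)}=(1-\rho)(t-\tau)-\mu\tau\zeta+O(\tau^{3/2}).$$

Since $|t-\tau|\le\mu\tau/4$, this expression has opposite signs at $\zeta=\pm1/2$. Let $\zeta_0$ be a zero between these points. At $\zeta_0$, the row vector $\omega=(-M_{21}/M_{11},1)$ satisfies

$$\omega M=0,\qquad\omega e_2=1,\qquad\omega T_-e_2=1+O(\tau).$$

On the other hand, (3.17) gives $M\hat X=(1-t)\nu_+T_-e_2+\nu_-e_2$. Multiplying by $\omega$ at $\zeta_0$, we obtain

$$0=(1-t)(1+O(\tau))\nu_++\nu_->0,$$

again a contradiction. Thus (1.3) has no solution for any $t\in(0,\tau_1]$. □

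**Corollary 3.4.** *Fix $\gamma\in(0,1]$ and $\lambda,L>0$ with $\lambda L<2$. Consider all instances of Algorithm 1 in which $A:H\to H$ is monotone and $L$-Lipschitz, with $[A']_\gamma<\infty$. The net is well defined in every such instance if and only if $\gamma>1/2$. For $\gamma<1/2$, there are counterexamples with $C=H$, $f=0$ and $[A']_\gamma$ arbitrarily small.*

*Proof.* If $\gamma>1/2$, apply Theorem 3.2(ii) with $B=A$ and $\kappa=0$.

If $\gamma\le1/2$, apply Theorem 3.3(b) with $C=H$, $\rho=0$, $\delta=1$ and $K$ large. A translation of $H$ makes the constant mapping $f$ zero. In that construction, $[A']_{1/2}=O(1)$ and the oscillation of $A'$ is $O(\sqrt{\tau_1})$. Interpolating these two bounds gives $[A']_\gamma=O(\tau_1^{1/2-\gamma})$. □

**Remark 3.5.** (1) With $B=0$, Theorem 3.2 recovers the convergence theorem of [1] on the whole range $0<\lambda<2\alpha$.

(2) If $B$ is affine, then $Z=0$, and (3.11) holds on all of $C\times C$ with $k=0$. For constant $f$, the system is then uniquely solvable for every $t\in(0,1)$. For a bilinear game we may take $L=0$, so every step size $\lambda>0$ is admissible under arbitrary closed convex constraints, provided an equilibrium exists.

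(3) The condition $\lambda L<2$ cannot be weakened to $\lambda L\le2$. For $C=H=\mathbb R$, $Ax=Lx$, $f\equiv1$ and $\lambda L=2$, one finds $x_t=-1$ for every $t$, whereas $z=0$.

(4) We have not decided the case of equality in (3.3). Also, the bound $K$ in Theorem 3.3(b) holds on $C_*$ only. Without constraints, we have proved that the constant is sharp for uniqueness and that the exponent is sharp for existence.
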